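\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.15in]{geometry}

\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand{\T}{\top}
\newcommand{\fe}{{\mathfrak e}}
\newcommand{\bgamma}{{\boldsymbol\gamma}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\C}{{\bf C}}
\newcommand{\G}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\I}{{\bf I}}
\newcommand{\bL}{{\bf L}}
\newcommand{\M}{{\bf M}}
\newcommand{\bS}{{\bf S}}
\newcommand{\X}{{\bf X}}
\newcommand{\br}{{\bf r}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\F}{{\mathcal F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
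\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The largest eigenvalue process]{A short proof of the invariance principle for the largest empirical eigenvalue in linear panel data models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{panel data, empirical eigenvalues, weak convergence, Bernoulli shifts, barrier method}

\begin{abstract}
The structural break test of Horv\'ath and Rice rests on a Wiener limit for the largest eigenvalue of the partial sample covariance matrices of a panel with $N$ cross sections and $T$ observations, where $N(\log T)^{1/3}/T^{1/2}\to0$. We give a short, self-contained proof of this theorem, on the whole unit interval and under the same rate, moment and dependence conditions. The eigenvalue is compared directly with the Rayleigh quotient at the population eigenvector, so no perturbation expansion is needed. The one random matrix estimate that is required is proved by an elementary supermartingale argument. Two conditions that are tacit in the original statement are made explicit, and examples show that neither can be omitted.
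\end{abstract}

\maketitle

\section{Introduction}\label{intro}

This paper is concerned with the largest eigenvalue of a sample covariance matrix that is recomputed as the observations of a panel accumulate. A shock to the means or to the factor loadings tends to move this eigenvalue. Its path can therefore be used to detect structural breaks, once its behavior in a stable panel is known. The main theorem of Horv\'ath and Rice (2015) describes that behavior. It states that, in a serially dependent factor model with $N$ cross sections and $T$ observations, the normalized path converges in ${\mathcal D}[0,1]$ to a Wiener process if $N(\log T)^{1/3}/T^{1/2}\to0$. See also Horv\'ath and Rice (2019); our comparisons and statement numbers refer only to the 2015 preprint.

Eigenvalue processes have since been studied in other settings. Aue et al.\ (2018) and Dette and Kutta (2019) treat functional time series, where the covariance operator does not change with the sample size. D\"ornemann and Paul (2024) let the dimension be proportional to the sample size, for independent observations and with the sample fraction bounded away from zero. None of these results contains the theorem considered here.

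The argument of Horv\'ath and Rice (2015) begins with an eigenvalue expansion of Hall and Hosseini--Nasab (2009), whose quadratic term and cubic remainder are estimated in turn. Bounded and divergent loading vectors are handled separately, the latter through an analysis of the population eigenvectors. The limit of the linear term comes from a multivariate invariance principle proved by $m$--dependent approximation.

We use instead a single inequality, Lemma \ref{ray}, which traps the largest eigenvalue between the Rayleigh quotient at the population eigenvector and that quotient plus two errors. The inequality holds for every sample size and every size of the loadings. The first error is a sum of squares of $N$ scalar partial sums. The second is controlled by the norm of the standardized data matrix, in which the common factor is just one more independent row. This also takes care of the start of the sample, where the sample covariance matrix is not a small perturbation of its mean (cf.\ Remark \ref{origin}).

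The norm bound is of the type first obtained for independent entries by combinatorial methods (cf.\ Yin et al.\ (1988)). We prove it by the barrier method of Batson et al.\ (2012), which was brought to random matrices by Srivastava and Vershynin (2013) and sharpened by Chafa\"{\i} and Tikhomirov (2018) and Webb and Lynch-Davies (2026). The last three papers treat isotropic vectors and move the barrier by random amounts, and the last one includes the Frobenius norm of the resolvent in its potential. Higher powers of the resolvent serve as potentials in Allen-Zhu et al.\ (2015) and Lee and Sun (2015). In our variant, which we have not seen elsewhere, the barrier moves by a fixed amount and the trace of the squared resolvent is a supermartingale. Chebyshev's inequality then suffices, and isotropy is not needed. The remaining devices are known: Lemma \ref{ray} is a quadratic residual bound (cf.\ Mathias (1998)), and serial dependence is handled by the couplings of Wu (2005) and the martingale decomposition of Gordin (1969).

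Section \ref{model} gives the model, the assumptions and the results. The proofs are in Section \ref{proofs}.

\section{Model, assumptions, and asymptotics for the largest eigenvalue}\label{model}

Under the null hypothesis of no break the panel satisfies
\begin{equation}\label{null}
X_{i,t}=\mu_i+\gamma_i\eta_t+e_{i,t},\qquad 1\le i\le N,\ 1\le t\le T,
\end{equation}
with a real common factor $\eta_t$ and idiosyncratic errors $e_{i,t}$. The dimension $N$ and the loading vector $\bgamma=(\gamma_1,\ldots,\gamma_N)^\T$ may depend on $T$. Put $\X_t=(X_{1,t},\ldots,X_{N,t})^\T$ and $\bar\X_T=T^{-1}\sum_{t=1}^T\X_t$, and let $\hat\lambda_1(u)$ be the largest eigenvalue of
$$
\hat\C_{N,T}(u)=\frac1{\lf Tu\rf}\sum_{t=1}^{\lf Tu\rf}(\X_t-\bar\X_T)(\X_t-\bar\X_T)^\T,\qquad 1/T\le u\le1 .
$$
The eigenvalues of $\C=\cov(\X_t)$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\fe$ is a unit eigenvector belonging to $\lambda_1$. For $u<1/T$ we read $u(\hat\lambda_1(u)-\lambda_1)$ as $0$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

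\begin{assumption}\label{gap}
$\lambda_1-\lambda_2\ge c_0$ for a constant $c_0>0$.
\end{assumption}

\begin{assumption}\label{load}
$\max_{1\le i\le N}|\gamma_i|\le c_1$ for a constant $c_1$.
\end{assumption}

\begin{definition}
Let $\varepsilon_t=g(\nu_t,\nu_{t-1},\ldots)$, where $g$ is measurable and the $\nu_s$ are independent and identically distributed. Let $\varepsilon_t^{(m)}$ be the result of replacing all $\nu_s$, $s<t-m$, by independent copies. The sequence is \emph{$L^p$--$m$--approximable with rate $\chi$} if $E\varepsilon_t=0$, $\|\varepsilon_t\|_p<\infty$ and $\|\varepsilon_t-\varepsilon_t^{(m)}\|_p\le\chi(m)$ for all $m\ge1$.
\end{definition}

\begin{assumption}\label{dep}
There are constants $\alpha>1$ and $c_2,\ldots,c_6>0$ such that:
\begin{enumerate}
\item[(a)] $\{\eta_t\}$ is $L^{12}$--$m$--approximable with rate $c_2m^{-\alpha}$, and $E\eta_0^2=1$;
\item[(b)] each $\{e_{i,t}\}$ is $L^{12}$--$m$--approximable with rate $c_3m^{-\alpha}$, its variance $s_i^2=Ee_{i,0}^2$ lies in $[c_4,c_5]$, and $\|e_{i,0}\|_{12}\le c_6$;
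\item[(c)] these $N+1$ sequences are mutually independent.
\end{enumerate}
\end{assumption}

The norming sequence is defined by
$$
\xi_t=\bigl(\fe^\T(\X_t-E\X_0)\bigr)^2,\qquad
\sigma_1^2=\sigma_1^2(T)=\sum_{t=-\infty}^\infty\cov(\xi_0,\xi_t).
$$
Whenever we divide by $\sigma_1$, we require that it does not degenerate:
\begin{equation}\label{nondeg}
\liminf_{T\to\infty}\sigma_1>0 .
\end{equation}
The following is Theorem 2.1 of Horv\'ath and Rice (2015). Condition \eqref{nondeg} and the constant $c_6$ are discussed in Remark \ref{tacit}.

\begin{theorem}\label{main}
If \eqref{null}, \eqref{nondeg} and Assumptions \ref{gap}--\ref{dep} hold, and
\begin{equation}\label{rate}
\frac{N(\log T)^{1/3}}{T^{1/2}}\to0\quad\text{as }T\to\infty,
\end{equation}
then, with $W$ a Wiener process,
$$
\frac{T^{1/2}}{\sigma_1}\,u\bigl(\hat\lambda_1(u)-\lambda_1\bigr)\stackrel{{\mathcal D}[0,1]}{\longrightarrow}W(u).
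$$
\end{theorem}

The same proof gives their Theorem 2.2.

\begin{theorem}\label{main-2}
If \eqref{rate} is weakened to $N/T^{1/2}\to0$, then the convergence in Theorem \ref{main} holds in ${\mathcal D}[u_0,1]$ for every $u_0\in(0,1]$.
\end{theorem}

Both theorems come from a linear approximation that needs neither \eqref{nondeg} nor any restriction on the growth of $N$. Let
$$
R_T(u)=Tu\bigl(\hat\lambda_1(u)-\lambda_1\bigr)-\sum_{t=1}^{\lf Tu\rf}(\xi_t-\lambda_1).
$$

\begin{theorem}\label{lin}
If \eqref{null} and Assumptions \ref{gap}--\ref{dep} hold, then, for every $u_0\in(0,1]$,
$$
\sup_{0\le u\le1}|R_T(u)|=O_P\bigl(N(\log T)^{1/3}\bigr)\qquad\text{and}\qquad\sup_{u_0\le u\le1}|R_T(u)|=O_P(N).
$$
\end{theorem}

\begin{rem}\label{tacit}
Condition \eqref{nondeg} and the uniformity in $i$ of the twelfth moments are not displayed in Horv\'ath and Rice (2015), but both are used there. The first is needed to divide by the limiting variances in their Remark 6.3, and the second is invoked in the proof of their Lemma 7.5. Theorem \ref{main} is false if either one is omitted.

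For the first, take $N=2$ and $\bgamma=(1/T,0)^\T$, and let $\eta_t$, $e_{1,t}$, $2e_{2,t}$ be independent symmetric signs. Then $\sigma_1=2/T$. The formula for the eigenvalues of a $2\times2$ matrix shows that $T(\hat\lambda_1(1)-\lambda_1)$ converges in distribution to $Z_2^2/3-Z_1^2$, with $Z_1,Z_2$ independent standard normal. So the normalized process diverges at $u=1$.

For the second, take $N=\lf T^{2/7}\rf$, $\bgamma=(1,0,\ldots,0)^\T$, and serially independent data. Let $\eta_t$ and $e_{1,t}$ be standard normal, and for $i\ge2$ let $e_{i,t}$ equal $\pm i^2$ with probability $i^{-4}/2$ each and $0$ otherwise. Then $\lambda_1=2$, $\lambda_2=1$ and $\sigma_1^2=8$. Since $TN^{-3}\to\infty$, with probability tending to one some row with $i\ge N/2$ has a nonzero entry. That row has sample variance of order at least $N^4/T$, so $\hat\lambda_1(1)\to\infty$ in probability.

The proof of Theorem \ref{main} shows that \eqref{nondeg} is automatic if $\liminf|\fe^\T\bgamma|>0$. This includes the case $\|\bgamma\|\to\infty$, because $\|\bgamma\|^2\le\lambda_1\le(\fe^\T\bgamma)^2+c_5$.
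\end{rem}

\begin{rem}\label{origin}
There is a second reason to avoid the expansion. In Lemma 7.3 of Horv\'ath and Rice (2015), its remainder is bounded by a multiple of $u\hat\Delta^3(u)$, where $\hat\Delta(u)$ is the largest column norm of $\hat\C_{N,T}(u)-\C$. At $u=1/T$ this bound is of order at least $N^{3/2}/T$, even for independent Gaussian observations. That is larger than the order stated there, and it is not $o(T^{-1/2})$ when $N\ge T^{1/3}$. Some further argument is thus needed for small $u$. Here it is supplied by Lemma \ref{norm}.
\end{rem}

\section{Technical Results}\label{proofs}

\subsection{Proof of Theorem \ref{lin}}

The letter $c$ denotes positive constants that do not depend on $N$ or $T$ and may change from line to line. Since $\hat\C_{N,T}$ does not involve the means, we take $\mu_i=0$. Put $n=N+1$ and
$$
\bz_t=(\eta_t,e_{1,t}/s_1,\ldots,e_{N,t}/s_N)^\T,\qquad \bL=\bigl[\,\bgamma,\ \diag(s_1,\ldots,s_N)\,\bigr].
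$$
The $n$ coordinate sequences $\{z_{i,t}\}$ of $\bz_t$ are independent, with mean $0$ and variance $1$. We have $\X_t=\bL\bz_t$ and $\C=\bL\bL^\T=\bgamma\bgamma^\T+\diag(s_1^2,\ldots,s_N^2)$. The quadratic form of $\C$ is at most $c_5$ on unit vectors orthogonal to $\bgamma$, so
\begin{equation}\label{pop}
\lambda_2\le c_5,\qquad \frac{\lambda_1}{\lambda_1-\lambda_2}\le1+\frac{c_5}{c_0},\qquad \lambda_1\le\tr\C\le(c_1^2+c_5)N .
\end{equation}

By Assumption \ref{dep}(c) we may take the innovations of the $n$ sequences to be independent of each other, and from now on $\nu_t$ is the vector of all innovations at time $t$. A \emph{shift} is a real sequence $x_t=g(\nu_t,\nu_{t-1},\ldots)$. Let $x_t^*$ be the result of replacing all $\nu_s$, $s\le0$, by independent copies, and set
$$
\Theta_p(x)=\|x_0\|_p+\sum_{t=1}^\infty\|x_t-x_t^*\|_p .
$$
We use Burkholder's inequality (cf.\ Hall and Heyde (1980), Chapter 2) in the following form: for martingale differences $d_1,\ldots,d_m$ and $p\ge2$,
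\begin{equation}\label{burk}
\Bigl\|\max_{k\le m}\Bigl|\sum_{t=1}^kd_t\Bigr|\Bigr\|_p\le c(p)\Bigl(\sum_{t=1}^m\|d_t\|_p^2\Bigr)^{1/2}.
\end{equation}
Assumption \ref{dep} gives $\|z_{i,0}\|_{12}\le c$ and $\|z_{i,t}-z_{i,t}^*\|_{12}\le ct^{-\alpha}$. Applying \eqref{burk} to sums over the independent coordinates gives the first of the bounds
\begin{equation}\label{theta}
\Theta_{12}(\bw^\T\bz)\le c\|\bw\|\quad(\bw\in{\mathbb R}^n),\qquad
\Theta_6(xy-Ex_0y_0)\le2\Theta_{12}(x)\Theta_{12}(y).
\end{equation}
The second holds for any two shifts, by the Cauchy--Schwarz inequality and the identity $x_ty_t-x_t^*y_t^*=(x_t-x_t^*)y_t+x_t^*(y_t-y_t^*)$.

The first lemma collects moment bounds of a familiar kind. Part (iii) uses the argument of Efron and Stein (1981); see Yaskov (2015) for related inequalities.

\begin{lemma}\label{mom}
Let $x$ be a shift with mean zero and let $2\le p\le12$. Then, for $\bw\in{\mathbb R}^m$, $T\ge2$, $\bx=(x_1,\ldots,x_m)^\T$ and every symmetric $m\times m$ matrix $\M$,
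\begin{enumerate}
\item[(i)] $\bigl\|\max_{k\le m}|\sum_{t=1}^kw_tx_t|\bigr\|_p\le c\,\Theta_p(x)\|\bw\|$,
\item[(ii)] $\bigl\|\max_{k\le T}k^{-1/2}|\sum_{t=1}^kx_t|\bigr\|_p\le c\,\Theta_p(x)(\log T)^{1/p}$,
\item[(iii)] $\var(\bx^\T\M\bx)\le c\,\Theta_4^4(x)\tr\M^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F_s=\sigma(\nu_r,\,r\le s)$. For a function $Q\in L^p$ of the innovations, let $Q^{[s]}$ be the result of replacing $\nu_s$ alone by an independent copy. Then
$$
P_sQ:=E(Q|\F_s)-E(Q|\F_{s-1})=E(Q-Q^{[s]}|\F_s),
$$
and $Q-EQ=\sum_sP_sQ$ in $L^p$, by martingale convergence and the zero--one law. Put $\theta_j=\|x_j-x_j^{[0]}\|_p$, which vanishes for $j<0$. We have $\theta_0\le2\|x_0\|_p$. For $j\ge1$, comparing both variables with $x_j^*$ gives $\theta_j\le2\|x_j-x_j^*\|_p$. Hence $\sum_j\theta_j\le2\Theta_p(x)$.

(i) Write $x_t=\sum_{j\ge0}P_{t-j}x_t$. For fixed $j$ the variables $w_tP_{t-j}x_t$ are martingale differences with $L^p$ norms at most $|w_t|\theta_j$. Apply \eqref{burk} and sum over $j$.

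(ii) By (i), the maximum over a block $2^j\le k<2^{j+1}$ has $p$th moment at most $c\,\Theta_p^p(x)$. At most $c\log T$ blocks are needed.

(iii) Take $p=4$ and $Q=\bx^\T\M\bx$, and let $\M_t$ be the $t$th row of $\M$. By (i), $\|(\M\bx)_t\|_4\le c\,\Theta_4(x)\|\M_t\|$. Since $Q-Q^{[s]}=(\bx-\bx^{[s]})^\T\M(\bx+\bx^{[s]})$, it follows that
$$
\|P_sQ\|_2\le\|Q-Q^{[s]}\|_2\le c\,\Theta_4(x)\sum_{t=1}^m\theta_{t-s}\|\M_t\| .
$$
The $P_sQ$ are orthogonal, so Young's convolution inequality yields
$$
\var Q\le c\,\Theta_4^2(x)\Bigl(\sum_j\theta_j\Bigr)^2\sum_{t=1}^m\|\M_t\|^2\le c\,\Theta_4^4(x)\tr\M^2 .\qedhere
$$
\end{proof}

\begin{lemma}\label{barrier}
Let $\bx_1,\ldots,\bx_n$ be independent random vectors in ${\mathbb R}^k$, and let $\kappa>0$ be such that
$$
E\|\bx_i\|^2=k,\qquad E(\bw^\T\bx_i)^2\le\kappa\|\bw\|^2,\qquad \var(\bx_i^\T\M\bx_i)\le\kappa^2\tr\M^2
$$
for all vectors $\bw$ and symmetric matrices $\M$. Then, for $0<\delta<1/3$,
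$$
P\Bigl\{\Bigl\|\sum_{i=1}^n\bx_i\bx_i^\T\Bigr\|\ge\frac{k}{1-3\delta}+\frac{\kappa n}{\delta^2}\Bigr\}\le\frac{2\kappa^2n}{\delta^2k}.
$$
\end{lemma}

\begin{proof}
We add the vectors one at a time and try to keep the spectrum of $\bH_i=\sum_{j\le i}\bx_j\bx_j^\T$ below the barrier $b_i=k/(1-3\delta)+i\kappa/\delta^2$. Let $\Omega_0$ be the whole sample space. Given an event $\Omega_{i-1}$ on which $\|\bH_{i-1}\|<b_{i-1}$, define on it the positive definite matrix $\B_i=(b_i\I-\bH_{i-1})^{-1}$, and put
$$
q_i=1-\bx_i^\T\B_i\bx_i,\qquad\Omega_i=\Omega_{i-1}\cap\{q_i\ge\delta\}.
$$
On $\Omega_i$ the Sherman--Morrison formula gives
\begin{equation}\label{sm}
(b_i\I-\bH_i)^{-1}=\B_i+q_i^{-1}\B_i\bx_i\bx_i^\T\B_i .
\end{equation}
This matrix is positive definite, so $\|\bH_i\|<b_i$ on $\Omega_i$ and the construction continues. It suffices to bound $P(\Omega_n^c)$.

Let $\Phi_i=\tr(b_i\I-\bH_i)^{-2}$ on $\Omega_i$ and $\Phi_i=0$ elsewhere, so that $\Phi_0=k/b_0^2\le1/k$. We claim that $\Phi_i$ is a supermartingale. By the Cauchy--Schwarz inequality, $(\bx_i^\T\B_i^2\bx_i)^2\le(1-q_i)\,\bx_i^\T\B_i^3\bx_i$. Hence \eqref{sm} gives, on $\Omega_i$,
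$$
\Phi_i=\tr\B_i^2+\frac{2\,\bx_i^\T\B_i^3\bx_i}{q_i}+\frac{(\bx_i^\T\B_i^2\bx_i)^2}{q_i^2}
\le\tr\B_i^2+\frac{2}{\delta^2}\,\bx_i^\T\B_i^3\bx_i .
$$
The final bound is trivially valid on $\Omega_{i-1}\setminus\Omega_i$ as well. Write $E_{i-1}$ for expectation given $\bx_1,\ldots,\bx_{i-1}$. On $\Omega_{i-1}$ we obtain
\begin{equation}\label{super}
E_{i-1}\Phi_i\le\tr\B_i^2+2(b_i-b_{i-1})\tr\B_i^3\le\Phi_{i-1},
\end{equation}
where the last step is the tangent line inequality at $b_i$ for the convex function $b\mapsto\tr(b\I-\bH_{i-1})^{-2}$, $b\ge b_{i-1}$. Off $\Omega_{i-1}$ we have $\Phi_i=\Phi_{i-1}=0$, and the claim follows.

The same quantity controls the mean and the variance of $\bx_i^\T\B_i\bx_i$. On $\Omega_{i-1}$ we have $\tr\B_i^2\le\Phi_{i-1}$ by \eqref{super}, so the conditional variance is at most $\kappa^2\Phi_{i-1}$. The matrix $\B_i-\I/b_i$ is nonnegative definite, has rank less than $n$, and has smaller eigenvalues than $\B_i$. Its trace is therefore at most $(n\Phi_{i-1})^{1/2}$, and
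$$
E_{i-1}\,\bx_i^\T\B_i\bx_i\le k/b_i+\kappa\tr(\B_i-\I/b_i)\le1-3\delta+\kappa(n\Phi_{i-1})^{1/2}.
$$
If $\Phi_{i-1}\le\delta^2/(\kappa^2n)$, this mean is at most $1-2\delta$, and by Chebyshev's inequality the conditional probability of $q_i<\delta$ is at most $\kappa^2\Phi_{i-1}/\delta^2$. A nonnegative supermartingale satisfies $P\{\max_i\Phi_i>y\}\le\Phi_0/y$ and $E\Phi_i\le\Phi_0$, so
$$
P(\Omega_n^c)\le P\Bigl\{\max_{i\le n}\Phi_i>\frac{\delta^2}{\kappa^2n}\Bigr\}+\frac{\kappa^2}{\delta^2}\sum_{i=1}^nE\Phi_{i-1}\le\frac{2\kappa^2n}{\delta^2k}.\qedhere
$$
\end{proof}

Let $\G_k=\sum_{t=1}^k\bz_t\bz_t^\T$ and $y_+=\max(y,0)$.

\begin{lemma}\label{norm}
If Assumption \ref{dep} holds, then for every fixed $\epsilon>0$
$$
\sup_{k\ge1}\bigl(\|\G_k\|-(1+\epsilon)k\bigr)_+=O_P(N).
$$
\end{lemma}

\begin{proof}
The rows $\bx_i=(z_{i,1},\ldots,z_{i,k})^\T$ of the matrix $[\bz_1,\ldots,\bz_k]$ are independent, and $\|\G_k\|=\|\sum_i\bx_i\bx_i^\T\|$. By Lemma \ref{mom}(i) and (iii) they satisfy the conditions of Lemma \ref{barrier}, with $\kappa$ independent of $k$ and $n$. Define $\rho>1$ and $\delta$ by $\rho=(1+\epsilon)^{1/2}=1/(1-3\delta)$. For $K\ge1$ put $k_j=\lf Kn\rho^j\rf$, $j\ge0$. Outside an event of probability at most $c\sum_jn/k_j\le c/K$, we have $\|\G_{k_j}\|\le\rho k_j+\kappa n/\delta^2$ for all $j$. Every $k\ge1$ satisfies $k\le k_j\le\rho k+Kn$ for some $j$, and $\|\G_k\|$ is nondecreasing in $k$. So outside that event
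$$
\|\G_k\|\le(1+\epsilon)k+(\rho K+\kappa/\delta^2)n\qquad\text{for all }k\ge1.\qedhere
$$
\end{proof}

Next put
$$
\A_k=\sum_{t=1}^k\X_t\X_t^\T=\bL\G_k\bL^\T,\qquad h_k=\|(\A_k-k\C)\fe\|,
$$
and note that $\fe^\T\A_k\fe=\sum_{t=1}^k\xi_t$. The following inequality is deterministic.

\begin{lemma}\label{ray}
If \eqref{null} and Assumptions \ref{gap} and \ref{dep} hold, then with $\epsilon=c_0/(2c_5)$ we have, for all $k\ge1$,
$$
0\le\|\A_k\|-\fe^\T\A_k\fe\le\frac{9h_k^2}{2k(\lambda_1-\lambda_2)}+c_5\bigl(\|\G_k\|-(1+\epsilon)k\bigr)_+ .
$$
\end{lemma}

\begin{proof}
The lower bound is clear. Denote the last term in the display by $D$, and let $\Delta=\lambda_1-\lambda_2$, so that $\epsilon\lambda_2\le\Delta/2$. For a unit vector $\br$ orthogonal to $\fe$ we have $\br^\T\C\fe=0$ and $\|\bL^\T\br\|^2=\br^\T\C\br\le\lambda_2$. Therefore
$$
\fe^\T\A_k\fe\ge k\lambda_1-h_k,\qquad|\br^\T\A_k\fe|\le h_k,\qquad
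\br^\T\A_k\br\le\lambda_2\|\G_k\|\le k\lambda_1-\frac{k\Delta}2+D .
$$
Any unit vector can be written as $\bv=\pm(1-\beta^2)^{1/2}\fe+\beta\br$, with such an $\br$ and $0\le\beta\le1$. Then
\begin{align*}
\bv^\T\A_k\bv-\fe^\T\A_k\fe&\le2\beta|\br^\T\A_k\fe|+\beta^2(\br^\T\A_k\br-\fe^\T\A_k\fe)\\
&\le3\beta h_k-\beta^2\frac{k\Delta}2+D\le\frac{9h_k^2}{2k\Delta}+D .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{lin}]
Since $R_T(u)=0$ for $u<1/T$, let $k=\lf Tu\rf\ge1$. With $\bS_k=\sum_{t=1}^k\X_t$,
$$
k\hat\C_{N,T}(u)-\A_k=k\bar\X_T\bar\X_T^\T-\bS_k\bar\X_T^\T-\bar\X_T\bS_k^\T .
$$
The norm of this matrix is at most $3\max_{j\le T}\|\bS_j\|^2/T$. By \eqref{theta}, $\Theta_{12}(\bv^\T\X)\le c(\bv^\T\C\bv)^{1/2}$ for every $\bv$. Lemma \ref{mom}(i), applied to each coordinate, thus gives $E\max_{j\le T}\|\bS_j\|^2/T\le c\tr\C\le cN$. Combining this with Lemmas \ref{norm} and \ref{ray} and with \eqref{pop}, we get, uniformly in $k\le T$,
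$$
|R_T(k/T)|=\bigl|k\hat\lambda_1(u)-\fe^\T\A_k\fe\bigr|\le\frac{c\,h_k^2}{k\lambda_1}+O_P(N).
$$
To pass from $k/T$ to $u$, note that $1\le Tu/k\le1+1/k$ and $|\sum_{t\le k}(\xi_t-\lambda_1)|\le h_k$. Hence $|R_T(u)|\le2|R_T(k/T)|+h_k/k$. Since $h_k/k\le\lambda_1+h_k^2/(k\lambda_1)$ and $\lambda_1\le cN$, we have, uniformly in $u$,
\begin{equation}\label{rem}
|R_T(u)|\le\frac{c\,h_k^2}{k\lambda_1}+O_P(N).
\end{equation}

The $i$th coordinate of $(\A_k-k\C)\fe$ is the $k$th partial sum of the shift $X_{i,t}\,\fe^\T\X_t-EX_{i,0}\,\fe^\T\X_0$. By \eqref{theta} this shift has $\Theta_6\le c(C_{ii}\lambda_1)^{1/2}$. Summing the bounds of Lemma \ref{mom}(ii) and (i), with $p=6$, over the coordinates, we obtain
$$
E\max_{k\le T}\frac{h_k^2}{k\lambda_1}\le c\,(\log T)^{1/3}\tr\C\qquad\text{and}\qquad E\max_{k\le T}\frac{h_k^2}{T\lambda_1}\le c\tr\C .
$$
As $\tr\C\le cN$, both assertions follow from \eqref{rem}.
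\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{main-2}}

Only a scalar invariance principle remains. The law of $\xi_t$ changes with $T$, so we include a proof.

Let $x$ be a shift with mean zero and $\Theta_6(x)<\infty$. For $j\ge1$ we have $\|E(x_j|\F_0)\|_6\le\|x_j-x_j^*\|_6$. Hence the series $V(x)=\sum_{t=-\infty}^\infty Ex_0x_t$ converges absolutely, with $\sum_t|Ex_0x_t|\le2\Theta_6^2(x)$, and $y_t=\sum_{j\ge1}E(x_{t+j}|\F_t)$ converges in $L^6$. The variables $d_t=x_t+y_t-y_{t-1}$ are stationary martingale differences, and we have Gordin's decomposition
\begin{equation}\label{gordin}
\sum_{t=1}^kx_t=\sum_{t=1}^kd_t+y_0-y_k,\qquad\|y_t\|_6\le\Theta_6(x),\qquad Ed_t^2=V(x).
\end{equation}
The last identity follows on dividing the first by $k^{1/2}$, taking $L^2$ norms, and letting $k\to\infty$.

\begin{lemma}\label{fclt}
For each $T$ let $x=x^{(T)}$ be a shift with mean zero, $V(x)=1$ and $\Theta_6(x)\le c$. Then
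$T^{-1/2}\sum_{t=1}^{\lf Tu\rf}x_t\stackrel{{\mathcal D}[0,1]}{\longrightarrow}W(u)$.
\end{lemma}

\begin{proof}
Let $U_k=\sum_{t=1}^kx_t$. Lemma \ref{mom}(i) gives $E(U_l-U_k)^6\le c(l-k)^3$ for $k<l$. By Kolmogorov's moment criterion, the polygonal lines through the points $(k/T,T^{-1/2}U_k)$ are tight in ${\mathcal C}[0,1]$. They differ from the step processes by at most $T^{-1/2}\max_{t\le T}|x_t|=O_P(T^{-1/3})$. Let $\Gamma$ be a limit along a subsequence.

Replacing all $\nu_s$, $s\le k$, by independent copies makes $U_l-U_k$ independent of $(U_1,\ldots,U_k)$, and changes it by at most $\Theta_6(x)=o(T^{1/2})$ in $L^6$. So $\Gamma$ has independent increments. By \eqref{gordin}, $\|U_l-U_k\|_2$ differs from $(l-k)^{1/2}$ by at most $2\Theta_6(x)$. The sixth moment bound lets us pass to the limit in the first two moments, so $\Gamma(u')-\Gamma(u)$ has mean $0$ and variance $u'-u$. Thus $\Gamma(u)$ and $\Gamma^2(u)-u$ are continuous martingales starting from $0$, which by L\'evy's characterization means that $\Gamma$ is a Wiener process.
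\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{main-2}]
By Theorem \ref{lin} and \eqref{nondeg}, $R_T(u)/(\sigma_1T^{1/2})$ tends to zero in probability, uniformly on the relevant interval. It remains to show that, if $N/T^{1/2}\to0$, then
\begin{equation}\label{goal}
\frac1{\sigma_1T^{1/2}}\sum_{t=1}^{\lf Tu\rf}(\xi_t-\lambda_1)\stackrel{{\mathcal D}[0,1]}{\longrightarrow}W(u).
\end{equation}
Write $\fe^\T\X_t=a\eta_t+\zeta_t$, where $a=\fe^\T\bgamma$ and $\zeta_t=\sum_i\fe(i)e_{i,t}$. The sequence $\zeta$ is independent of $\eta$, $c_4\le E\zeta_0^2\le c_5$, and $\Theta_{12}(\zeta)\le c$ by \eqref{theta}. We have $\lambda_1=a^2+E\zeta_0^2$ and
\begin{equation}\label{three}
\xi_t-\lambda_1=a^2(\eta_t^2-1)+2a\eta_t\zeta_t+(\zeta_t^2-E\zeta_0^2).
\end{equation}
The three terms are uncorrelated at all lags, so
$$
\sigma_1^2=a^4V(\eta^2-1)+4a^2V(\eta\zeta)+V(\zeta^2-E\zeta_0^2).
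$$
The number $V(\eta^2-1)$ does not depend on $T$. If it is positive, then $\lambda_1=O(\sigma_1)$ by \eqref{nondeg}. Since $\Theta_6(\xi-\lambda_1)\le c\lambda_1$, Lemma \ref{fclt} applied to $(\xi_t-\lambda_1)/\sigma_1$ gives \eqref{goal}.

There remains the exceptional case $V(\eta^2-1)=0$. We first show that $V(\eta\zeta)$ is always bounded away from zero. Let $f_\eta$ and $f_\zeta$ be the spectral densities on $[-\pi,\pi]$. The Kolmogorov--Szeg\H{o} theorem (cf.\ Brockwell and Davis (1991), Section 5.8) says that if $\int\log f_\eta=-\infty$, then $\eta_0$ lies in the closed linear span of $\{\eta_s,\,s\le-m\}$ for every $m$. By the zero--one law $\eta_0$ would then be constant, which it is not. So $f_\eta>0$ almost everywhere. Since $f_\zeta\le c$, there is a $\tau>0$, independent of $T$, such that the integral of $f_\zeta$ over $\{f_\eta<\tau\}$ is at most $c_4/2$. As $\int f_\zeta\ge c_4$, Parseval's identity gives
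$$
V(\eta\zeta)=2\pi\int_{-\pi}^\pi f_\eta f_\zeta\ge\pi\tau c_4 .
$$
Together with \eqref{nondeg} this yields $1+|a|=O(\sigma_1)$. The sum of the last two terms of \eqref{three}, divided by $\sigma_1$, therefore satisfies the conditions of Lemma \ref{fclt}. For $x_t=\eta_t^2-1$ we have $d_t=0$ in \eqref{gordin}, and $\max_{0\le k\le T}|y_k|=O_P(T^{1/6})$. So the first term of \eqref{three} contributes to \eqref{goal}, uniformly in $u$, at most
$$
\frac{a^2}{\sigma_1T^{1/2}}\,O_P(T^{1/6})=O_P(|a|T^{-1/3})=o_P(1),
$$
because $|a|\le c_1N^{1/2}=o(T^{1/4})$. This proves \eqref{goal}.
\end{proof}

\end{document}
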